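# Perfect Observations That Hoeffding's Test Cannot See

Claude

*Autonomous unpublished manuscript*

**Abstract.** Masking by initial state interventions discards an observation when Hoeffding's test finds no dependence between it and the state. The method's guarantee assumes a joint density, which a noiseless sensor never has. We show that the test can miss even a lossless sensor: there is a measure-preserving bijection $f$ of $[0,1]$ for which Hoeffding's $D$ between a uniform variable $U$ and $f(U)$ is exactly zero. The strongest earlier atomless example known to us obeys a functional relation with probability $2/3$. The same failure occurs for an ordinary wrapped angle, $X \bmod 1$, under suitable everywhere-positive initial densities, and we determine exactly which moment growth permits it. We also prove two guarantees that need no joint density. The test is consistent for continuous systems, and every nonconstant noiseless scalar sensor is detected under almost every uniform initialization.

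## I. INTRODUCTION

A policy trained to copy an expert may rely on features that accompany the expert's actions without causing them [2]. Pfrommer, Bai, Lee and Sojoudi [1] remove such features by randomizing the initial state. They test each observation against each state coordinate with Hoeffding's $D$ statistic [3], and mask any observation that shows no dependence. Any initial density that is everywhere positive is allowed.

The intended guarantee is *conservativeness*: an observation that the expert uses is not masked. To make the test consistent, [1] assumes absolute continuity and sets other laws aside. This excludes the representation that a disentangling encoder would ideally produce, in which each informative observation is an exact function of one state coordinate.

For example, suppose a robot joint has wound through $X$ turns and its sensor reports $X \bmod 1$. The reading is noiseless and may be all that the expert needs. One would expect enough demonstrations to reveal its dependence on the state. We show that this depends on the initial distribution, with a sharp threshold in its tails.

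It is known that $D$ can vanish under dependence. Hoeffding [3] gave a two-point example, which relies on ties. Yanagimoto [4] gave one with atomless marginals by sweeping part of a uniform density onto two segments. The closest work is by Even-Zohar [5, Section 4], who constructed a singular law with $D=0$ in which $Y=X\bmod \frac12$ with probability $2/3$. In these atomless examples, $Y$ remains random given $X$. To our knowledge, it was not known whether $D$ can vanish when one atomless variable determines the other.

A separate obstruction is that bijective relations can approximate independence [9], so that no test detects them uniformly [10]. There the difficult relation changes with the sample size, whereas each of our examples is a single law. Other rank coefficients vanish only under independence [6]–[8] and therefore detect our examples.

This work studies Hoeffding's test on noiseless observations. Section III constructs the lossless sensor, Section IV states the results, and Section V applies them to two control systems.

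## II. NOTATION AND BACKGROUND

### A. Measure theory and probability

Lebesgue measure is $\lambda$, the uniform law on $(a,b)$ is $\mathcal U(a,b)$, and $\|X\|_n=(E|X|^n)^{1/n}$. For real random variables $X,Y$, put
$$\Delta(x,y)=P(X\le x,\,Y\le y)-P(X\le x)P(Y\le y).$$
This function is continuous at $(x,y)$ whenever $x$ is not an atom of $X$ and $y$ is not an atom of $Y$.

We use Carleman's theorem [13]: if $Z$ has all moments and $\sum_n\|Z\|_{2n}^{-1}=\infty$, then no other law on $\mathbb R$ has the same moments.

### B. Statistical independence tests

Hoeffding's coefficient is $D(X,Y)=E[\Delta(X,Y)^2]$. We omit the factor $30$ used in [1]. For points $z_i=(x_i,y_i)$, let
$$k(z_1;z_2,z_3)=\tfrac12(\mathbf 1_{x_2\le x_1}-\mathbf 1_{x_3\le x_1})(\mathbf 1_{y_2\le y_1}-\mathbf 1_{y_3\le y_1}).$$
Given $N\ge5$ independent samples, the statistic $\hat D_N$ averages the kernel
$$k(z_1;z_2,z_3)\,k(z_1;z_4,z_5)\tag{1}$$
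over ordered choices of five distinct samples. It is unbiased and converges almost surely to $D$. For independent atomless variables, $N\hat D_N$ has a continuous limit law whose support is unbounded above [3, Theorem 8.1].

### C. Masking for behavior cloning

The experimenter draws an initial state $S_1=(S_1^1,\dots,S_1^d)$ and records the observations $O_t$ and expert actions $A_t$. This is repeated $N$ times. Given a threshold $\gamma>0$ and a horizon $H$, the algorithm of [1] keeps observation $j$ exactly when
$$\hat D_N(S_1^i,O_1^j)>\gamma\quad\text{and}\quad \hat D_N(S_1^i,A_t^\ell)>\gamma\tag{2}$$
for some $i$, $\ell$ and $t\le H$.

## III. PROBLEM STATEMENT AND METHOD

We ask the following question.

> *Can the masking algorithm, given unlimited data, discard an observation that reports the state perfectly?*

Our contributions are as follows.

1. We show that it can, by constructing a bijection with $D=0$.
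2. We find the exact moment condition under which an initial distribution can hide a wrapped angle.
3. We show that continuity of the system, or a randomly chosen initialization interval, restores detection.

Section III-A fixes the setting, Section III-B derives the main identity, and Section III-C assembles the sensor.

### A. Assumptions

Our counterexamples satisfy two assumptions that should favor the algorithm.

**Assumption 1.** The coordinates of $S_1$ are independent and atomless.

This removes both confounding and ties from the initial state.

**Assumption 2.** Each informative observation is a Borel function of a single state coordinate.

Thus there is no noise or entanglement, and the effects of different coordinates cannot cancel. We call an observation *lossless* if its state coordinate can almost surely be recovered from it.

### B. Derivation

For a measure-preserving map $f$ and a uniform $U$, the equation $D(U,f(U))=0$ says that
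$$\lambda\{x\le u: f(x)\le f(u)\}=u\,f(u)\tag{3}$$
for almost every $u$. We trap the graph of $f$ in smaller and smaller squares, each with a zero of $\Delta$ at a corner.

An *arrangement* is a countable family of closed axis-parallel squares whose horizontal projections have disjoint interiors and cover $[0,1]$ up to a countable set, with the same requirement on the vertical projections. Such families underlie the shuffles of [9]. For a member $Q=[x,x+h]\times[y,y+h]$, let $a(Q)$ be the total side length of the members lying both to its left and below it.

A law with uniform marginals that is carried by an arrangement gives each square a mass equal to its side length. Along the bottom edge of $Q$ it therefore satisfies
$$\Delta(x',y)=a(Q)-x'y,\qquad x\le x'\le x+h,\tag{4}$$
however the mass is distributed inside the squares. Say that $Q$ has *type L* if $a(Q)=xy$, and *type R* if $a(Q)=(x+h)y$. By (4), $\Delta$ then vanishes at its lower left or lower right corner, respectively.

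A square of either type can be replaced by one square of each type, provided that the number $s$ below lies in $(0,h)$.

> **Algorithm 1: Splitting $Q=[x,x+h]\times[y,y+h]$**
>
> If $Q$ has type L, set $s=hy/(1-x-h)$ and return
> - the lower child $[x,x+s]\times[y,y+s]$, of type L;
> - the upper child $[x+s,x+h]\times[y+s,y+h]$, of type R.
>
> If $Q$ has type R, set $s=hy/x$ and return
> - the lower child $[x+h-s,x+h]\times[y,y+s]$, of type R;
> - the upper child $[x,x+h-s]\times[y+s,y+h]$, of type L.

The lower child inherits its parent's value of $a$ and its distinguished corner. For the upper child, $a$ increases by $s$ in the first case and is unchanged in the second. Its type follows from the respective identities
$$xy+s=(x+h)(y+s),\qquad (x+h)y=x(y+s).\tag{5}$$
No other square's value of $a$ changes.

### C. Construction workflow

Let $B=[\frac12,\frac34]\times[0,\frac14]$. Its four images under powers of the quarter turn $r(x,y)=(1-y,x)$ form an arrangement shaped like a pinwheel. The square $B$ itself cannot be split, since $y=0$ gives $s=0$. We proceed as follows.

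1. Run Algorithm 1 backward toward the bottom edge of $B$. This replaces $B$ by countably many typed squares with $y>0$ (Lemma 8).
2. Split these squares repeatedly.
3. Copy each stage to the other three blocks using $r$.
4. Take the limit points of the nested squares as the graph of $f$.

## IV. THEORETICAL GUARANTEES

Theorem 1 and Corollary 2 answer our question, and Theorem 3 treats the wrapped angle. The last three results give conditions for detection. Complete proofs are in the appendix.

**Theorem 1.** *There is a measure-preserving Borel bijection $f$ of $[0,1]$ that satisfies (3) for all but countably many $u$. In particular, $D(U,f(U))=0$ for $U\sim\mathcal U(0,1)$. The map $f$ restricts to a homeomorphism between two sets with countable complements.*

*Proof sketch.* The splits in Section III-C are always defined, and the squares shrink to points. Their projections do not overlap, so the limit is a bijection apart from countably many points. Each square contains a zero of the continuous function $\Delta$, so $\Delta$ vanishes at every limit point. ∎

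**Corollary 2.** *Take any initial distribution satisfying Assumption 1, with marginal distribution functions $F_i$. The observations $O^i=f(F_i(S^i))$, $1\le i\le d$, are lossless. For every dynamics, expert, horizon and $N\ge5$, the probability that (2) keeps any of them is at most*
$$\frac{2d^2}{2+N^2\gamma^2}.$$

Letting the threshold depend on $N$ does not solve the problem. By the null limit in Section II-B, the false-positive rate of a test in (2) tends to zero only if $N\gamma_N\to\infty$. In that case all $d$ observations are masked with probability tending to one.

The sensor in Corollary 2 is tailored to the initial distribution. We next fix a familiar sensor and vary the distribution.

**Theorem 3.** *Let $0<m_1\le m_2\le\cdots$. There is a random variable $X$ with an everywhere-positive density on $\mathbb R$ such that*
$$D(X,\,X\bmod 1)=0\quad\text{and}\quad\|X\|_n=O(m_n)$$
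*if and only if $\sum_n 1/m_n<\infty$.*

*When the series converges, for any $\eta>0$ one can choose $X$ so that its statistic $\hat D_N$ can be coupled with the statistic $\hat D_N^0$ of an independent atomless pair to satisfy*
$$E\big(N\hat D_N-N\hat D_N^0\big)^2\le\eta\qquad\text{for every }N\ge5.\tag{6}$$

By (6), a single noiseless relation imitates the null distribution, on its natural scale, at all sample sizes. The asymptotic power of the level-$\alpha$ test can therefore be made arbitrarily close to $\alpha$.

Both sensors have jumps. The next result shows that some discontinuity is necessary.

**Theorem 4.** *Let $I$ be an interval and let $\mathcal Z\subseteq\mathbb R^p$ be connected. Suppose that $(X,Z)$ takes values in $I\times\mathcal Z$, that every nonempty relatively open subset has positive probability, and that $X$ is atomless. If $Y=g(X,Z)$ with $g$ continuous, then $D(X,Y)=0$ if and only if $X$ and $Y$ are independent.*

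Take $X$ to be one state coordinate and $Z$ to collect the other coordinates and any noise. For continuous systems with inputs of this kind, each coefficient estimated in (2) is then positive exactly under dependence. The variable $Y$ may have atoms, so saturated actions are covered.

For discontinuous sensors, the intervention itself offers a remedy.

**Theorem 5.** *Fix a Borel function $\phi:\mathbb R\to\mathbb R$ and $a\in\mathbb R$. Call $b>a$ bad if $\phi$ is not almost everywhere constant on $(a,b)$ but $D(X,\phi(X))=0$ for $X\sim\mathcal U(a,b)$. The bad values form a null set. Conversely, every compact null subset of $(a,\infty)$ consists of bad values for some $\phi$.*

The idea of differentiating in the endpoint of a uniform law comes from [1], where it is applied to the hidden seed. Here the experimenter controls the endpoint and can draw it at random.

Finally, the irregularity in Theorem 1 is unavoidable.

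**Proposition 6.** *Let $X$ be atomless and let $\phi$ be Borel and injective. If $\phi$ is monotone on some set of positive probability, then $D(X,\phi(X))>0$.*

## V. EXAMPLES

### A. Environments

**Integrator.** Let $S_{t+1}=S_t+A_t$ with $S_1\sim\mathcal U(0,1)$. The observation is $O_t=f(S_t)$, with $f$ extended by the identity outside $[0,1]$. The expert applies $A_t=\frac14-\frac12f^{-1}(O_t)$ and achieves $E(S_T-\frac12)^2=4^{1-T}/12$.

The dependence is plain from a scatter plot, since the four quartiles of $S_1$ map onto quartiles $2,4,1,3$ of $O_1$. Nevertheless, the observation is masked with probability tending to one. The imitator's actions are then independent of $S_1$, so its mean squared error is at least $1/12$ at every time.

**Revolute joint.** The state is a winding angle $X$ and the observation is $X\bmod1$. Taking $m_n=n$ in Theorem 3 shows that $D>0$ for every positive density with $Ee^{c|X|}<\infty$ for some $c>0$. This includes Gaussian and Laplace initializations. For each $\beta\in(0,1)$, taking $m_n=n^{1/\beta}$ gives a positive density with $D=0$ and $Ee^{c|X|^\beta}<\infty$ for some $c>0$.

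### B. Discussion

These examples violate the absolute continuity assumption of [1], so they do not contradict its theorem. They show that the assumption cannot simply be dropped, even for a perfect representation. Theorem 4 concerns the test alone, and does not assert that every causal effect produces a marginal dependence.

A general repair is to replace $D$ in (2) by the coefficient of [6] or [7]. For data without ties, both can be computed in $O(N\log N)$ time [5]. We have not determined whether the stronger indistinguishability (6) can be achieved by a bijection.

## VI. CONCLUSION

Hoeffding's $D$ can vanish between atomless variables that determine each other, so masking by initial state interventions can discard a lossless sensor. A wrapped angle can also be hidden, exactly in the moment classes where Carleman's condition fails. Continuity of the system rules out these failures of the test, and so does a random uniform initialization for noiseless scalar sensors.

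## REFERENCES

[1] S. Pfrommer, Y. Bai, H. Lee and S. Sojoudi, "Initial state interventions for deconfounded imitation learning," arXiv:2307.15980, 2023.

[2] P. de Haan, D. Jayaraman and S. Levine, "Causal confusion in imitation learning," *NeurIPS*, 2019.

[3] W. Hoeffding, "A non-parametric test of independence," *Ann. Math. Statist.* 19, 546–557, 1948.

[4] T. Yanagimoto, "On measures of association and a related problem," *Ann. Inst. Statist. Math.* 22, 57–63, 1970.

[5] C. Even-Zohar, "independence: Fast rank tests," arXiv:2010.09712, 2020.

[6] J. R. Blum, J. Kiefer and M. Rosenblatt, "Distribution free tests of independence based on the sample distribution function," *Ann. Math. Statist.* 32, 485–498, 1961.

[7] W. Bergsma and A. Dassios, "A consistent test of independence based on a sign covariance related to Kendall's tau," *Bernoulli* 20, 1006–1028, 2014.

[8] S. Grünewald and L. Huang, "Bergsma–Dassios sign covariance characterises independence for arbitrary real-valued bivariate laws," arXiv:2608.30331, 2026.

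[9] P. Mikusiński, H. Sherwood and M. D. Taylor, "Shuffles of Min," *Stochastica* 13, 61–74, 1992.

[10] A. Bücher and H. Dette, "On the lack of weak continuity of Chatterjee's correlation coefficient," arXiv:2410.11418, 2024.

[11] A. E. Ingham, "A note on Fourier transforms," *J. London Math. Soc.* 9, 29–32, 1934.

[12] A. J. Lee, *U-Statistics: Theory and Practice*, Marcel Dekker, 1990.

[13] N. I. Akhiezer, *The Classical Moment Problem*, Oliver & Boyd, 1965.

## APPENDIX: PROOFS FOR SECTION IV

We begin with four lemmas.

**Lemma 7.** *For a typed square in $B$ with $y>0$, Algorithm 1 can be iterated indefinitely. Side lengths tend to zero along every line of descendants.*

*Proof.* Both denominators, $1-x-h$ and $x$, lie in $[\frac14,1]$. Since $y+h\le\frac14$,
$$0<y\le s/h\le4y\le1-4h<1.$$
Thus the split is defined, and each child has side at most $h\max(1-4h,\,1-y)$. Along a line of descendants, $y$ never decreases. If $h$ stayed bounded away from zero, this factor would stay bounded away from one, a contradiction. ∎

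**Lemma 8.** *In the pinwheel arrangement, $B$ can be replaced by countably many typed squares in $B$, each with $y>0$. Their projections cover the interiors of the projections of $B$.*

*Proof.* For $0<y<\frac14$, put $h=\frac14-y$. Consider squares $[x,x+h]\times[y,\frac14]$, provisionally assigned the value $a=x-\frac12$. Exactly one of them, $L_y$, has type L, and exactly one, $R_y$, has type R. They are given by
$$x=\frac1{2(1-y)}\quad\text{for }L_y,\qquad x+h=1-\frac1{4(1-y)}\quad\text{for }R_y.$$
In both cases $0\le x-\frac12\le y$, so the square lies in $B$. Both squares converge to $B$ as $y\to0$.

Passing to the upper child preserves the height of the top edge. It also preserves the relation $a=x-\frac12$, because $a$ and $x$ either both increase by $s$ or both stay fixed. Hence the upper child of $L_y$ is $R_{y+s}$, and that of $R_y$ is $L_{y+s}$. For either type, $s=s(y)$ is continuous and positive on $(0,\frac14)$ and tends to zero as $y\to0$. By the intermediate value theorem, every $y'\in(0,\frac14)$ equals $y+s(y)$ for some $y\in(0,y')$.

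Starting from $Q_0=L_{1/8}$, we can therefore choose $Q_1=R_{y_1}$, $Q_2=L_{y_2}$, and so on, with $Q_{n-1}$ the upper child of $Q_n$. The $y_n$ decrease and their differences tend to zero. Since $s$ is continuous and positive on $(0,\frac14)$, their limit is zero.

Let $P_n$ be the lower child of $Q_n$. The projections of $Q_0,P_1,\dots,P_n$ partition those of $Q_n$, and $Q_n\to B$. So the family $Q_0,P_1,P_2,\dots$ has the required projections.

It remains to confirm the provisional values of $a$. Replace $B$ by $Q_n,P_{n+1},P_{n+2},\dots$. All these $P_m$ lie below $Q_n$, and those to its left have total side length $x-\frac12$. The other three pinwheel blocks lie above $Q_n$. Thus $a(Q_n)=x-\frac12$, as assigned. By (5), the squares $P_n,\dots,P_1,Q_0$ obtained by splitting have their stated types. ∎

**Lemma 9.** *Let $T_N$ be a U-statistic with a bounded kernel $\kappa$ of order five. Suppose that $\kappa$ has conditional mean zero given any one argument. Then $N^2ET_N^2\le25\,E\kappa^2$ for $N\ge5$. The kernel (1) satisfies this hypothesis whenever $D=0$.*

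*Proof.* Symmetrizing $\kappa$ preserves the hypothesis and does not increase its second moment. Let $\sigma_c^2$ be the variance of the component of order $c$ in the Hoeffding decomposition of the symmetrized kernel [12, Section 1.6]. The components of orders zero and one vanish, so
$$E\kappa^2=\sum_{c=2}^5\binom5c\sigma_c^2,\qquad ET_N^2=\sum_{c=2}^5\binom5c^2\binom Nc^{-1}\sigma_c^2.$$
For $c\ge2$ we have $\binom5c/\binom Nc\le20/(N(N-1))\le25/N^2$, which proves the bound.

Given $Z_1$, the two factors in (1) are independent, and each has mean $\Delta(Z_1)$. If $D=0$, this mean is almost surely zero. Conditioning on one further argument leaves one factor untouched, so the product still has conditional mean zero. ∎

The next lemma adapts the classical device of multiplying dilates of a band-limited function [11].

**Lemma 10.** *Let $m_n$ be positive and nondecreasing with $\sum1/m_n<\infty$. For every $\varepsilon>0$ there is an entire function $q$, positive and integrable on $\mathbb R$, and a constant $C_\varepsilon$ such that for all real $x$ and $n\ge1$,*
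$$|q^{(n)}(x)|\le\varepsilon^nq(x),\qquad\int|t|^nq(t)\,dt\le(C_\varepsilon m_n)^n.$$

*Proof.* The function $g(z)=6(z-\sin z)/z^3$ is entire, with $g(0)=1$. On $\mathbb R$ it takes values in $(0,1]$ and is comparable to $(1+x^2)^{-1}$. On $\mathbb C$ it satisfies $|g(z)|\le C_1e^{|\operatorname{Im}z|}/(1+|z|^2)$.

The inequality $1+x^2\le2(1+|x+z|^2)(1+|z|^2)$ then gives $|g(x+z)|/g(x)\le C_2e^{3|z|}$. For $|z|\le1$, the Schwarz lemma applied to $g(x+z)/g(x)-1$ improves this bound to $1+C_3|z|$. Hence, for an absolute constant $C$,
$$|g(x+z)|\le e^{C|z|}g(x)\qquad(x\in\mathbb R,\ z\in\mathbb C).$$

Define $q(z)=\prod_{j\ge1}g(\tau z/m_j)$, choosing $\tau>0$ so that $A:=C\tau\sum1/m_j=\varepsilon/e$. The product converges locally uniformly, is positive on $\mathbb R$, and satisfies $|q(x+z)|\le e^{A|z|}q(x)$. Cauchy's estimate on the circle of radius $n/A$ yields
$$|q^{(n)}(x)|\le n!\,(eA/n)^nq(x)\le\varepsilon^nq(x).$$

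Since $|x|\sqrt{g(x)}\le C_4$, the first $n$ factors give $|x|^n\sqrt{q(x)}\le(C_4m_n/\tau)^n$. The first two factors show that $\sqrt q$ is integrable. Multiplying the inequality by $\sqrt q$ and integrating proves the moment bound. ∎

We turn to the main results.

### Proof of Theorem 1

Split every square of Lemma 8 for $n$ generations, and add the three rotated copies. This gives an arrangement $\mathcal A_n$ in which every square inside $B$ has a type. Let $\mathcal E$ consist of the multiples of $\frac14$ and the endpoints of all projections of all these squares. It is countably infinite and invariant under $u\mapsto1-u$.

A *chain* is a nested sequence of squares, one from each $\mathcal A_n$. By Lemma 7, every chain shrinks to a point. Each number in $[0,1]\setminus\mathcal E$ is the first coordinate of exactly one chain's limit and the second coordinate of exactly one. A number in $\mathcal E$ plays each role for at most two chains.

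Discard the countably many chains whose limit has a coordinate in $\mathcal E$. The remaining limits form the graph of a bijection $f$ between two sets with countably infinite complements. Each remaining limit is interior to all the squares of its chain, so $f$ and $f^{-1}$ are continuous on these sets. Extend $f$ to $[0,1]$ by any bijection between the complements.

Up to countable sets, $f$ maps the horizontal projection of each square onto its vertical projection. So the law of $V=f(U)$, which is atomless, agrees with $\lambda$ on every vertical projection. Up to a countable set, any open interval in $[0,1]$ is the disjoint union of the maximal such projections that it contains. Hence $V$ is uniform.

The law of $(U,V)$ is carried by every $\mathcal A_n$. By (4), $\Delta$ vanishes at a corner of each square inside $B$. By continuity, it vanishes at every chain limit in $B$.

The set of retained limits is invariant under $r$, so $(1-V,U)$ has the same law as $(U,V)$. Consequently,
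$$\Delta(1-v,u)=P(V\ge v,\,U\le u)-(1-v)u=-\Delta(u,v).$$
Thus $\Delta$ vanishes at the limits in the other three blocks as well. This proves (3). ∎

### Proof of Corollary 2

The variable $F_i(S_1^i)$ is uniform and almost surely determines $S_1^i$, so $O^i$ is lossless. Replacing an atomless variable by its distribution function almost surely preserves the order of its samples, and therefore preserves $D$. Theorem 1 now gives $D(S_1^i,O_1^i)=0$. Independence gives $D(S_1^i,O_1^j)=0$ for $i\ne j$.

The kernel (1) is bounded in absolute value by $\frac14$. By Lemma 9, each of the $d^2$ statistics has mean zero and variance at most $2/N^2$. Cantelli's inequality bounds its probability of exceeding $\gamma$ by $2/(2+N^2\gamma^2)$. A union bound finishes the proof. ∎

### Proof of Theorem 3

Write $K=\lfloor X\rfloor$ and $Y=X-K$.

*Necessity.* Suppose that $X$ has the stated properties. Its density is positive and $\Delta$ is continuous, so $\Delta(j+y,y)=0$ for all $j\in\mathbb Z$ and $y\in(0,1)$. Given $v\in(0,1)$, choose $y$ with $P(Y\le y)=v$, and set
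$$w_j=P(j-1+y<X\le j+y).$$
Subtracting the equations for $j$ and $j-1$ gives $P(j\le X\le j+y)=vw_j$. It follows that $P(j+y<X<j+1)=(1-v)w_{j+1}$, and hence
$$P(K=j)=vw_j+(1-v)w_{j+1}.$$
Let $\chi$ and $\psi_v$ be the characteristic functions of $K$ and of the law $(w_j)$. Then
$$\chi(\theta)=\big(v+(1-v)e^{-i\theta}\big)\psi_v(\theta),\qquad|\psi_v^{(n)}|\le E(|X|+1)^n.\tag{7}$$

We claim that $\chi^{(n)}(\pi)=0$ for every $n\ge0$. Assume this for all orders below $n$. For $v\ne\frac12$, the first factor in (7) has the nonzero value $2v-1$ at $\pi$. The derivatives of $\psi_v$ of order below $n$ therefore vanish at $\pi$, and Leibniz's rule gives
$$\chi^{(n)}(\pi)=(2v-1)\psi_v^{(n)}(\pi).$$
The bound in (7) is uniform in $v$, so letting $v\to\frac12$ proves the claim.

Thus $E[(-1)^KK^n]=0$ for all $n\ge0$. In particular, $K$ is even with probability $\frac12$, and its conditional laws given even and odd parity have identical moments. Their $2n$-th norms are at most $2(\|X\|_{2n}+1)=O(m_{2n})$. These laws are distinct, so Carleman's theorem forces $\sum1/m_{2n}<\infty$. By monotonicity, $\sum1/m_n<\infty$.

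*Sufficiency.* Take $q$ from Lemma 10 with $\varepsilon\le\frac12$. For $\Psi(z)=\sum c_nz^n$ analytic near the closed unit disc, define $\Psi(\partial)q=\sum c_nq^{(n)}$. Cauchy's bound on the coefficients gives
$$|\Psi(\partial)q-\Psi(0)q|\le2\varepsilon\,q\,\sup_{|z|\le1}|\Psi(z)|.\tag{8}$$
By absolute convergence, multiplying power series corresponds to composing these operators. By Taylor's theorem, $e^\partial$ is translation by one.

For $v\in[0,1]$, put $M_v(z)=(v+(1-v)e^z)^{-1}$. On the unit disc, the denominator has real part at least $e^{-1}\cos1$. Hence $W_v=M_v(\partial)q$ is defined, and
$$vW_v(x)+(1-v)W_v(x+1)=q(x).\tag{9}$$
Define
$$p(j+v)=\frac{d}{dv}\big(vW_v(j)\big),\qquad j\in\mathbb Z,\ 0\le v<1.$$
The function $\frac d{dv}(vM_v(z))=e^zM_v(z)^2$ is uniformly bounded on the disc, which justifies differentiating term by term. It equals $1$ at $z=0$, so (8) gives
$$p(j+v)=q(j)\,(1+O(\varepsilon))\tag{10}$$
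with an absolute implied constant. For small $\varepsilon$, the function $p$ is therefore positive. It is comparable to $q$ because $|q'|\le\varepsilon q$. Let $X$ have density proportional to $p$. Lemma 10 gives $\|X\|_n=O(m_n)$.

By definition, $\int_j^{j+v}p=vW_v(j)$, and in particular $\int_j^{j+1}p=q(j)$. By (9),
$$\int_{j-1+v}^{j}p=q(j-1)-vW_v(j-1)=(1-v)W_v(j).$$
So, conditionally on any window $j-1+v<X\le j+v$, the event $Y\le v$ has probability exactly $v$. Summing over windows gives
$$P(Y\le v)=v,\qquad P(X\le j+v,\,Y\le v)=v\,P(X\le j+v).$$
Thus $\Delta(j+v,v)=0$ for all $j$ and $v$, and $D(X,Y)=0$.

*Coupling.* By (10), the conditional law of $Y$ given $K$ is within $O(\varepsilon)$ of uniform in total variation. We can therefore construct a uniform $Y^0$, independent of $K$, with $P(Y\ne Y^0)=O(\varepsilon)$. Put $X^0=K+U^0$, where $U^0$ is a fresh uniform variable. Then $X^0$ and $Y^0$ are independent and atomless.

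The probabilities $P(K=j)$ are proportional to $q(j)$, and $q(j')\ge e^{-\varepsilon|j-j'|}q(j)$. Hence $\max_jP(K=j)=O(\varepsilon)$. Among five independent coupled samples, with probability $1-O(\varepsilon)$ the values of $K$ are distinct and $Y=Y^0$ throughout. On that event, the two kernels (1) agree.

The difference of the kernels thus has second moment $O(\varepsilon)$. It satisfies the hypothesis of Lemma 9, because both pairs have $D=0$. That lemma gives (6) once $\varepsilon$ is small enough. ∎

### Proof of Theorem 4

Independence implies $D=0$. Conversely, suppose that $D=0$, and fix a number $y$ that is not an atom of $Y$. If $g(x,z)=y$, then every neighborhood of $(x,y)$ has positive probability and so contains a zero of $\Delta$. By continuity, $\Delta(x,y)=0$.

Suppose that the open set $\{x:\Delta(x,y)\ne0\}$ is nonempty, and let $J$ be one of its components. Then $J\subseteq I$ and $P(X\in J)>0$. The function $g$ omits the value $y$ on the connected set $J\times\mathcal Z$, so $P(Y\le y\mid X\in J)$ is $0$ or $1$.

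Since $\Delta(\cdot,y)$ tends to zero at both ends of $J$, this conditional probability equals $P(Y\le y)$. But $P(Y\le y)\in\{0,1\}$ makes $\Delta(\cdot,y)$ identically zero, a contradiction. Hence $\Delta(\cdot,y)\equiv0$ for all but countably many $y$. Right-continuity extends this to every $y$. ∎

### Proof of Theorem 5

Let $G_b$ be the distribution function of $\phi(X)$ for $X\sim\mathcal U(a,b)$. For $a<x<b$,
$$\Delta(x,y)=\frac{x-a}{b-a}\big(G_x(y)-G_b(y)\big).$$
Thus $D=0$ exactly when $G_x(\phi(x))=G_b(\phi(x))$ for almost every $x\in(a,b)$. The law of $X$ is continuous in $b$ in total variation, so $D$ is continuous in $b$ and the bad set is measurable.

Suppose that the bad set has positive measure. Choose a bad $b_0$ such that the set $T$ of larger bad values has positive measure. For each $b\in T$,
$$G_b(\phi(x))=G_{b_0}(\phi(x))\quad\text{for almost every }x\in(a,b_0).\tag{11}$$
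As $\phi$ is not almost everywhere constant on $(a,b_0)$, the right side lies in $(0,1)$ on a set of positive measure. Pick $x$ in this set so that (11) holds for a countable dense subset of $T$. Put $y=\phi(x)$ and $c=G_{b_0}(y)\in(0,1)$.

By continuity, the function
$$\Phi(b)=\int_a^b\big(\mathbf 1_{\phi(t)\le y}-c\big)\,dt$$
vanishes on all of $T$. Its derivative is therefore zero almost everywhere on $T$. But $\Phi'\in\{1-c,-c\}$ almost everywhere, a contradiction.

For the converse, let $T\subset(a,\infty)$ be nonempty, compact and null. On each component $(\alpha,\beta)$ of $(a,\max T)\setminus T$, set $\phi(x)=f\big((x-\alpha)/(\beta-\alpha)\big)$, and set $\phi=0$ elsewhere. For $b\in T$ we have $G_b(y)=y$ on $[0,1]$. By (3), almost every $x\in(\alpha,\beta)$ satisfies
$$(x-a)\,G_x(\phi(x))=(\alpha-a)\phi(x)+(x-\alpha)\phi(x).$$
Hence $G_x(\phi(x))=\phi(x)=G_b(\phi(x))$, and every $b\in T$ is bad. ∎

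### Proof of Proposition 6

Suppose that $D=0$. Apply the marginal distribution functions and, if necessary, reflect the second coordinate. This gives uniform variables $U$ and $V=\varphi(U)$ with $D=0$, where $\varphi$ is injective off a null set and increasing on a set $T$ of positive measure.

Using Lusin's theorem, shrink $T$ to a compact set of positive measure that avoids this null set, on which $\varphi$ is continuous and $\Delta(u,\varphi(u))=0$. By injectivity, $\varphi$ preserves the measure of subsets of $T$. So almost every $u\in T$ is a density point of $T$ whose image $v=\varphi(u)$ is a density point of $\varphi(T)$.

For such a $u$, let $u'\downarrow u$ within $T$, and put $v'=\varphi(u')$ and
$$m=\lambda(T\cap[u,u'])=\lambda(\varphi(T)\cap[v,v']).$$
Then $u'-u=m+o(m)$ and $v'-v=m+o(m)$. The two strips $u<U\le u'$ and $v<V\le v'$ intersect in a set of mass at least $m$. Therefore
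$$m\le P(U\le u',V\le v')-P(U\le u,V\le v)\le(u'-u)+(v'-v)-m.$$
The middle expression is thus $m+o(m)$. Since $\Delta$ vanishes at both points, it also equals $u'v'-uv=(u+v)m+o(m)$.

It follows that $u+\varphi(u)=1$ for almost every $u\in T$. This is impossible, because $u+\varphi(u)$ is strictly increasing on $T$. ∎
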